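\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PFA}{P_{\mathrm{FA}}}

\begin{document}

\title{Secret Key-based Authentication With Active Eavesdropper: The False Acceptance Exponent for Gaussian and Binary Symmetric Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key-based authentication against an active eavesdropper, who forges a measurement from the helper data and her side information. The best exponent of the false acceptance probability has been stated in the literature to equal the secret-key capacity. We show that this is false, and we determine the exponent for the standard memoryless source models, allowing randomized encoders. For every nonsingular jointly Gaussian source, of any dimension and degraded or not, we characterize the trade-off between the exponent and the storage rate, for both generated and chosen secrets. The privacy-leakage rate is characterized as well for scalar Gaussian sources, and for vector Gaussian and binary symmetric sources with a degraded eavesdropper. For finite sources with positive transition probabilities and an eavesdropper's channel with linearly independent rows, the exponent for generated secrets is strictly below the secret-key capacity whenever that capacity is positive.
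\end{abstract}

\section{Introduction}

A secret key-based authentication (SKA) system enrolls a biometric or physical identifier by associating with it a secret key and public helper data. A user is later accepted if the key can be rebuilt from the helper data and a fresh measurement. The trade-off between the key rate and the privacy leakage was found in \cite{iw,lhp}. Kittichokechai and Caire \cite{kc15} treated a storage constraint together with an eavesdropper who has side information, as in the key agreement problem of \cite{cn}. Yachongka, Yagi, and Oohama \cite{yyo} computed the regions of the generated secret (GS) and chosen secret (CS) models for scalar Gaussian sources, where one auxiliary random variable (RV) suffices. Noisy enrollment and compound channels were added in \cite{yyoc,yc}, and vector Gaussian key agreement was solved in \cite{wo}.

These Gaussian results concern a passive eavesdropper. An authentication system, however, is built to keep out an active one, who submits a forged measurement. This case was set aside in \cite{yyo}. Its figure of merit is the exponent of the maximum false acceptance probability. Willems and Ignatenko \cite{wi} showed that, without side information, the best exponent equals the secret-key capacity. In \cite{kc15,kc16} the same equality is stated for discrete sources with side information, which would reduce the active problem to the passive one.

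With side information the equality fails. Let the identifier $X^n$ consist of uniform bits, let the legitimate measurement be $Y^n=X^n$, and let the eavesdropper see $X^n$ through a binary symmetric channel with crossover probability $p\in(0,1/2)$. The secret-key capacity is the binary entropy $H_b(p)$. Suppose that she submits her observation $Z^n$. The event $Z^n=X^n$ is independent of the enrollment, so a system with error probability $\epsilon$ accepts her with probability at least $(1-\epsilon)(1-p)^n$. The exponent is therefore at most $-\log(1-p)<H_b(p)$. The secret-key results of \cite{kc15,kc16} are not affected by this example.

The reason for the gap is that secrecy criteria disregard exponentially rare events, while false acceptance is itself such an event. The encoder can discard an atypical identifier, but it cannot discard atypically good side information, which it never sees. That guessing is governed by large deviations and min-entropy is well known. It underlies fuzzy extractors \cite{dors,frs} and the R\'enyi analysis of hashing \cite{th}. Deception exponents with side information were found in \cite{kcl,nos} for uncompressed enrollment and a prescribed distortion test, and false acceptance exponents of binning ensembles were studied in \cite{merhav}. To our knowledge, the optimal exponent over all codes, under limited storage and with side information, has not been determined for Gaussian or binary symmetric sources.

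This paper makes the following contributions.
\begin{itemize}
\item We determine the trade-off between the exponent and the storage rate of GS and CS models for all nonsingular vector Gaussian sources. One Gaussian auxiliary vector is optimal, and no time sharing is needed. If the eavesdropper is degraded, we obtain the whole region, including privacy leakage (Theorem~\ref{th1}).
\item We give parametric forms of the whole regions for the scalar Gaussian model of \cite{yyo} (Corollary~\ref{cor1}) and for binary symmetric sources with a degraded eavesdropper (Theorem~\ref{th2}).
\item We show that the gap to a positive secret-key capacity is strict for all finite sources that satisfy a positivity condition and a rank condition (Theorem~\ref{th3}).
\end{itemize}

The converse uses a functional that combines the form of Han's exponent for distributed hypothesis testing \cite{han} with a minimization in the spirit of intrinsic information \cite{mw}. Related single-letter converses for hypothesis testing appear in \cite{ww}. We prove Gaussian optimality for this functional by the rotation method of Geng and Nair \cite{gn}. The direct part uses a likelihood encoder \cite{cuff,scp}. It bins the coordinates of the auxiliary vector separately, in a basis and an order that are read off from the eavesdropper's optimization problem.

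\section{System Models and Problem Formulations}

\subsection{System Models}

Notation follows \cite{ek}. Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. The sequence $(X^n,Y^n,Z^n)$ is i.i.d. The encoder observes $X^n$ and may use private randomness. In GS model it outputs helper data $J$ and a key $S$, which take $M_J$ and $M_S$ values. In CS model, $S$ is uniform and independent of the sources, and the encoder computes $J$ from $(X^n,S)$. The decoder outputs $\widehat S=d(Y^n,J)$, and the user is accepted if $\widehat S=S$.

The eavesdropper knows the code and replaces $Y^n$ by a function $\tilde y^n(J,Z^n)$. As in \cite{kc15}, the maximum false acceptance probability is
\begin{align}
\PFA=\sup_{\tilde y^n(\cdot)}\Pr\{d(\tilde y^n(J,Z^n),J)=S\}.
\end{align}
A randomized attack is a mixture of deterministic ones and does no better.

The Gaussian source is
\begin{align}
X\sim\mathcal N(0,I_\ell),\qquad Y=H_1X+N_1,\qquad Z=H_2X+N_2, \label{model}
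\end{align}
where $H_1\in\mathbb R^{\ell_1\times\ell}$ and $H_2\in\mathbb R^{\ell_2\times\ell}$ are arbitrary, and $N_1,N_2$ are standard Gaussian vectors independent of $X$. Every nonsingular jointly Gaussian source takes this form after invertible affine maps of $X$, $Y$, and $Z$. We call the eavesdropper \emph{degraded} if $P_{Z|X}$ is a stochastically degraded version of $P_{Y|X}$. For \eqref{model}, this means $H_1^{\mathsf T}H_1\succeq H_2^{\mathsf T}H_2$.

\subsection{Problem Formulations}

\begin{Definition}\label{def1}
A tuple $(E,R_J,R_L)\in\mathbb R_+^3$ is achievable for GS model if there is a sequence of codes with $\log M_S=O(n)$ such that, for every $\delta>0$ and all large $n$,
\begin{align}
\Pr\{\widehat S\ne S\}&\le\delta, &&\text{(error probability)}\\
\PFA&\le e^{-n(E-\delta)}, &&\text{(false acceptance)}\\
\log M_J&\le n(R_J+\delta), &&\text{(storage)}\\
I(X^n;J,Z^n)&\le n(R_L+\delta). &&\text{(privacy leakage)}
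\end{align}
The set of these tuples is denoted by $\mathcal R_G$.
\end{Definition}

\begin{Definition}
The set $\mathcal R_C$ is defined by the same conditions for codes of CS model.
\end{Definition}

Both sets are closed, by a diagonal argument. They depend on the source only through $P_{XY}$ and $P_{XZ}$.

\section{Statement of Main Results}

All our regions are built from the following sets, defined for numbers $f$ and $r$:
\begin{align}
\mathcal A_G(f,r)&=\{(E,R_J,R_L)\in\mathbb R_+^3:\ E\le f,\ R_J\ge r,\ R_L\ge r+I(X;Z)\},\\
\mathcal A_C(f,r)&=\{(E,R_J,R_L)\in\mathbb R_+^3:\ E\le f,\ R_J\ge r+E,\ R_L\ge r+I(X;Z)\}.
\end{align}

Consider the source \eqref{model}. Let $N_0$ and $N$ be further independent standard Gaussian vectors. For an $\ell\times\ell$ matrix $B\succeq0$, put $U_B=B^{1/2}X+N_0$ and
\begin{align}
K_Y&=\Cov(U_B|Y)=I+B^{1/2}(I+H_1^{\mathsf T}H_1)^{-1}B^{1/2},\\
r(B)&=I(U_B;X|Y)=\tfrac12\log\det K_Y.
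\end{align}
An atypical behavior of the eavesdropper's noise is described by a triple $\xi=(A_1,A_0,\Gamma)$, with $A_1,A_0\in\mathbb R^{\ell_2\times\ell}$ and $\Gamma\succ0$. Her observation and the divergence from her true channel are then
\begin{align}
Z_\xi&=H_2X+A_1X+A_0N_0+\Gamma^{1/2}N,\\
D(\xi)&=\tfrac12\big(\|A_1\|_F^2+\|A_0\|_F^2+\tr\,\Gamma-\log\det\Gamma-\ell_2\big).
\end{align}
Let $K_\xi=\Cov(U_B|Z_\xi)$, let $\nu_1(\xi),\dots,\nu_\ell(\xi)>0$ be the eigenvalues of $K_Y^{-1}K_\xi$, and define
\begin{align}
f(B)=\min_\xi\Big\{D(\xi)+\frac12\sum_{k=1}^\ell\log^+\nu_k(\xi)\Big\}. \label{fB}
\end{align}
The first term is the exponent of the atypical event. The second, familiar from the vector wiretap channel \cite{blps}, is the rate of what then remains to be guessed. The function $D$ has compact sublevel sets, and the second term is nonnegative and continuous. Hence the minimum is attained, and $f$, like $r$, is jointly continuous in $B$ and $H_1^{\mathsf T}H_1$.

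\begin{Theorem}\label{th1}
For the source \eqref{model} with arbitrary $H_1$ and $H_2$,
\begin{align}
\mathcal R_G\supseteq\bigcup_{B\succeq0}\mathcal A_G(f(B),r(B)),\qquad
\mathcal R_C\supseteq\bigcup_{B\succeq0}\mathcal A_C(f(B),r(B)), \label{regions}
\end{align}
and in each inclusion the two sides have the same projection on the $(E,R_J)$-plane. In particular, with no constraint on privacy leakage, the largest exponent of GS model at storage rate $R_J$ is
\begin{align}
\max\{f(B):\ B\succeq0,\ r(B)\le R_J\}.
\end{align}
If the eavesdropper is degraded, both inclusions in \eqref{regions} are equalities.
\end{Theorem}

Theorem~\ref{th1} is proved in Appendix~A. For GS model, the converse uses only attacks that process $Z^n$ letter by letter and never read the helper data.

Next, let $X,Y,Z$ be scalar, and let $\rho_1,\rho_2\in(-1,1)$ be the correlation coefficients of $(X,Y)$ and $(X,Z)$. For $\alpha\in(0,1]$, put
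\begin{align}
s=\frac{\rho_2^2}{1-\rho_2^2},\qquad
\kappa=\frac{(1-\alpha)\rho_1^2}{\alpha\rho_1^2+1-\rho_1^2},\qquad
r_\alpha=\frac12\log\frac{\alpha\rho_1^2+1-\rho_1^2}{\alpha},\\
f_\alpha=\sup_{0\le t<1}\frac12\Big[\log(1+t\kappa)+\frac{s\alpha t\kappa}{1+t\kappa}-\frac{s(1-\alpha)t}{1-t}\Big]. \label{falpha}
\end{align}

\begin{Corollary}\label{cor1}
For scalar Gaussian sources with $\rho_1^2>\rho_2^2$,
\begin{align}
\mathcal R_G=\bigcup_{\alpha\in(0,1]}\mathcal A_G(f_\alpha,r_\alpha),\qquad
\mathcal R_C=\bigcup_{\alpha\in(0,1]}\mathcal A_C(f_\alpha,r_\alpha).
\end{align}
If moreover $\rho_2\ne0$ and $\alpha<1$, then
\begin{align}
0<f_\alpha<\frac12\log\frac{\alpha\rho_2^2+1-\rho_2^2}{\alpha\rho_1^2+1-\rho_1^2}. \label{gap}
\end{align}
If $\rho_1^2\le\rho_2^2$, then $\mathcal R_G=\mathcal R_C=\mathcal A_G(0,0)$.
\end{Corollary}

The proof is in Appendix~B. The right-hand side of \eqref{gap} is the key rate of \cite[Corollary~1]{yyo} for GS model at the same storage and privacy-leakage rates. The gap can be large. For $\rho_1^2=4/5$, $\rho_2^2=2/3$, and $\alpha\to0$, the key rate tends to about $0.255$ nats, while the exponent tends to about $0.060$ nats. For $\rho_2=0$ the two coincide, in agreement with \cite{wi}.

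A binary symmetric source has $X$ uniform on $\{-1,1\}$ and binary symmetric channels with $\EE[XY]=\rho_1$ and $\EE[XZ]=\rho_2$. For $m\in[0,1]$, put
\begin{align}
r_b(m)&=H_b\Big(\frac{1-m\rho_1}{2}\Big)-H_b\Big(\frac{1-m}{2}\Big),\\
f_b(m)&=\sup_{t\ge0}\Big[tm\rho_1-\frac{1+m}{2}\log(\cosh t+\rho_2\sinh t)-\frac{1-m}{2}\log(\cosh t-\rho_2\sinh t)\Big]. \label{fb}
\end{align}

\begin{Theorem}\label{th2}
For binary symmetric sources with $0\le\rho_2<\rho_1\le1$,
\begin{align}
\mathcal R_G=\mathrm{conv}\bigcup_{m\in[0,1]}\mathcal A_G(f_b(m),r_b(m)),\qquad
\mathcal R_C=\mathrm{conv}\bigcup_{m\in[0,1]}\mathcal A_C(f_b(m),r_b(m)).
\end{align}
\end{Theorem}

Finally, the secret-key capacity of a finite source at storage rate $R$ is \cite{cn,kc15}
\begin{align}
C_S(R)=\max\{I(U;Y|V)-I(U;Z|V):\ V-U-X-(Y,Z),\ I(U;X|Y)\le R\},
\end{align}
which is continuous in $R$.

\begin{Theorem}\label{th3}
Let the alphabets be finite, let all entries of $P_X$, $P_{Y|X}$, and $P_{Z|X}$ be positive, and let the vectors $P_{Z|X}(\cdot|x)$ be linearly independent. If $C_S(R_J)>0$, then every $(E,R_J,R_L)\in\mathcal R_G$ satisfies $E<C_S(R_J)$.
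\end{Theorem}

Theorems~\ref{th2} and~\ref{th3} are proved in Appendices~C and~D. When $|\mathcal Z|\ge|\mathcal X|$, the positivity and rank conditions hold for almost every source.

\section{Conclusion}

Side information separates the false acceptance exponent from the secret-key capacity. We found the optimal exponent at every storage rate for nonsingular Gaussian sources. We also found the full region with privacy leakage for scalar Gaussian sources, and for vector Gaussian and binary symmetric sources with a degraded eavesdropper. Two questions remain open. The first is whether the privacy leakage in \eqref{regions} is optimal for non-degraded vector sources. The second is the exact exponent of a general finite source.

\appendices

\section{Proof of Theorem \ref{th1}}

\subsection{Converse Part}

An \emph{auxiliary RV} is an RV $U$, with values in a Polish space, such that $U-X-(Y,Z)$. A law $Q$ of $(U,X,Z,Y)$ is \emph{feasible} if $Q_{UX}=P_{UX}$ and $Q_{UY}=P_{UY}$. Define
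\begin{align}
C(U)=\inf_{Q,T}D(Q\,\|\,P_{UX}P_{Z|X}T_{Y|Z}), \label{CU}
\end{align}
where $Q$ is feasible and $T$ is any channel. For a given $Q$, the best $T$ is $Q_{Y|Z}$, and the divergence becomes
\begin{align}
c(Q)=D(Q_{Z|UX}\|P_{Z|X}|P_{UX})+I_Q(U,X;Y|Z). \label{cQ}
\end{align}
The choice $Q=P_{UX}P_{Z|X}P_{Y|U}$, $T=P_Y$ shows that $0\le C(U)\le I(U;Y)\le I(X;Y)$. For $F-X^n-(Y^n,Z^n)$, we write $C_n(F)$ for the quantity \eqref{CU} of the block source. The first two lemmas hold for finite as well as Gaussian sources.

\begin{Lemma}\label{tensor}
Let $F-X^n-(Y^n,Z^n)$, and regard $U_i=(F,Y^{i-1},X_{i+1}^n)$ as an auxiliary RV for the $i$th letter. Then
\begin{align}
C_n(F)\le\sum_{i=1}^nC(U_i),\qquad I(F;X^n|Y^n)=\sum_{i=1}^nI(U_i;X_i|Y_i).
\end{align}
\end{Lemma}

\begin{proof}
For each $i$, take a pair $(Q_i,T_i)$ in \eqref{CU} for $U_i$. We build a block law $Q$. First draw $(F,X^n)$ from $P$. Then, for $i=1,\dots,n$, draw $(Z_i,Y_i)$ from the conditional law of $Q_i$ given $(U_i,X_i)$, where $U_i$ is formed from the letters $Y^{i-1}$ already drawn.

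We claim that $(F,Y^{i-1},X_i^n)$ has the same law under $Q$ as under $P$. This is true for $i=1$. If it is true for $i$, then $(U_i,X_i,Z_i,Y_i)$ has law $Q_i$. By feasibility, $(U_i,Y_i)=(F,Y^i,X_{i+1}^n)$ then has its law under $P$, which is the claim for $i+1$. In particular, $Q_{FY^n}=P_{FY^n}$, so $Q$ is feasible. By the chain rule, the divergence for $Q$ and $T_1\otimes\dots\otimes T_n$ is the sum of the divergences for the pairs $(Q_i,T_i)$. This proves the inequality.

Since the source is memoryless,
\begin{align*}
I(F;X^n|Y^n)=\sum_iI(F;X_i|Y^n,X_{i+1}^n)=\sum_iI(F;X_i|Y^i,X_{i+1}^n)=\sum_iI(U_i;X_i|Y_i),
\end{align*}
which is the identity.
\end{proof}

\begin{Lemma}\label{code}
Let $(E,R_J,R_L)$ be achievable. There are a number $a\ge0$ and, for infinitely many $n$, auxiliary RVs $U_1,\dots,U_n$ such that along these $n$,
\begin{align}
\frac1n\sum_iI(U_i;X_i|Y_i)\to a,\qquad \liminf\frac1n\sum_iC(U_i)\ge E. \label{single}
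\end{align}
Moreover, $R_J\ge a$ in GS model and $R_J\ge a+E$ in CS model. If the eavesdropper is degraded, then $R_L\ge a+I(X;Z)$ in both models.
\end{Lemma}

\begin{proof}
Put $F=(J,S)$, and let $\epsilon_n\to0$ be the error probability. Fano's inequality gives $H(S|J,Y^n)=o(n)$, so $I(F;X^n|Y^n)\le\log M_J+o(n)$. Pass to a subsequence on which $I(F;X^n|Y^n)/n$ converges to some $a\le R_J$.

Consider the event $d(Y^n,J)=S$. Under any feasible $Q$, its probability is $1-\epsilon_n$. Under $P_{FX^n}P_{Z^n|X^n}T$, it is the success of a randomized attack, so its probability is at most $\PFA$. Data processing gives
\begin{align}
(1-\epsilon_n)\log(1/\PFA)\le C_n(F)+\log2. \label{dp}
\end{align}
Lemma~\ref{tensor} now yields \eqref{single}.

In CS model, $S$ is uniform and independent of $(X^n,Y^n)$, so
\begin{align*}
\log M_J\ge I(J;S|Y^n)+I(J;X^n|S,Y^n)=\log M_S+I(F;X^n|Y^n)-o(n).
\end{align*}
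The eavesdropper may pick a key uniformly from the range of $d(\cdot,J)$ and submit a preimage. Thus $\PFA\ge(1-\epsilon_n)/M_S$, and $R_J\ge a+E$ follows.

If the eavesdropper is degraded, then $I(J;Z^n)\le I(J;Y^n)$. Hence
\begin{align*}
I(X^n;J,Z^n)-nI(X;Z)=I(J;X^n)-I(J;Z^n)\ge I(J;X^n|Y^n)\ge I(F;X^n|Y^n)-o(n),
\end{align*}
which gives the bound on $R_L$.
\end{proof}

For the rest of the converse, the source is \eqref{model}.

\begin{Lemma}\label{eval}
$C(U_B)\le f(B)$.
\end{Lemma}

\begin{proof}
Fix $\xi$. Choose coordinates for $U=U_B$ in which $K_Y=I$ and $K_\xi=\diag(\nu_k)$, and put $\Delta=\diag(\min\{1,\nu_k\})$. Since $\Delta\preceq K_Y$, the error $U-\EE[U|Y]$ can be split into two independent Gaussian parts, one of covariance $\Delta$. So $U=W+N'$, where $N'\sim\mathcal N(0,\Delta)$ is independent of $(W,Y)$. Since $\Delta\preceq K_\xi$, the same holds with $Z_\xi$ in place of $Y$, and the law of $(U,W)$ is the same in both cases.

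Join the two constructions so that $U$, $Y$, and $Z_\xi$ are conditionally independent given $W$. Then draw $X$ from its conditional law given $(U,Z_\xi)$. The resulting law $Q$ of $(U,X,Z_\xi,Y)$ is feasible, and the first term of \eqref{cQ} is $D(\xi)$. The second term is
\begin{align*}
I(U;Y|Z_\xi)\le h(U|Z_\xi)-h(U|W)=\frac12\sum_k\log^+\nu_k.
\end{align*}
Minimizing over $\xi$ proves the lemma.
\end{proof}

For $\lambda,\omega>0$, define
\begin{align}
\Phi(U)=C(U)-\lambda I(U;X|Y)+\omega I(U;Y),\qquad v(\lambda)=\sup_U\Phi(U).
\end{align}
Then $0\le v(\lambda)\le(1+\omega)I(X;Y)$.

The value $\Phi(U)$ depends only on the law $\Pi$ of the random posterior $\mu=P_{X|U}(\cdot|U)$. Indeed, $\mu$ is a function of $U$, and $U-\mu-X$ holds, so the mutual informations agree for $U$ and $\mu$. Data processing gives $C(\mu)\le C(U)$. Conversely, a feasible law for $\mu$ extends to one for $U$, with the same divergence, by drawing $U$ from $P_{U|\mu}$.

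The possible laws $\Pi$ are those with mean measure $\mathcal N(0,I)$. They form a weakly closed set. This set is tight because the mean measure is fixed, and so it is weakly compact.

\begin{Lemma}\label{usc}
$\Phi$ is weakly upper semicontinuous in $\Pi$. In particular, $v(\lambda)$ is attained.
\end{Lemma}

\begin{proof}
Let $\Pi_j\to\Pi$. By Skorokhod's theorem, there are random measures $\mu_j\sim\Pi_j$ and $\mu\sim\Pi$ with $\mu_j\to\mu$ almost surely. Put $U=(\mu,\mu_1,\mu_2,\dots)$. Given $U$, couple $X_j\sim\mu_j$ and $X\sim\mu$ optimally for the cost $\min\{|x-x'|,1\}$. The couplings can be chosen measurably \cite[Corollary~5.22]{villani}. Then $X_j\to X$ in probability, and also in $L^2$, because all these vectors are standard Gaussian. Put $Y_j=H_1X_j+N_1$ and $Y=H_1X+N_1$.

By lower semicontinuity of divergence and Fatou's lemma,
\begin{align*}
\liminf I(U;X_j)\ge I(U;X),\qquad \liminf I(X_j;Y_j|U)\ge I(X;Y|U).
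\end{align*}
Since $I(U;Y_j)=I(X;Y)-I(X_j;Y_j|U)$, we get $\limsup I(U;Y_j)\le I(U;Y)$. The last two terms of $\Phi$ equal $-\lambda I(U;X)+(\lambda+\omega)I(U;Y)$, so their sum is upper semicontinuous.

It remains to treat $C$. Let $Q$ be feasible for the limit pair $(U,X)$, with $c(Q)<\infty$. Then $D(Q_Z\|P_Z)<\infty$, so $Z$ has a finite second moment and a finite differential entropy under $Q$. We can therefore rewrite \eqref{cQ} as
\begin{align}
c(Q)=I_Q(U,X;Y,Z)-h_Q(Z)-\EE_Q\log p(Z|X), \label{c1}
\end{align}
where $p(z|x)$ is the density of $P_{Z|X}$. Adding an independent $\mathcal N(0,\sigma^2I)$ vector to $Z$ preserves feasibility and increases \eqref{c1} by at most $\ell_2\sigma^2/2$. So we may assume that $Z$ contains such a component. All terms of the following identity are then finite:
\begin{align}
c(Q)=I(U;Y)+I_Q(X;Y,Z|U)-h_Q(Z|U,Y)-I_Q(Y;Z)-\EE_Q\log p(Z|X). \label{c2}
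\end{align}

Starting from $Q$, draw $X_j$ from $P_{X_j|UX}$ and $Y_j$ from $P_{Y_j|UY}$, using independent randomness. The law $Q_j$ of $(U,X_j,Z,Y_j)$ is feasible for $(U,X_j)$, and we still have $X_j\to X$ and $Y_j\to Y$ in $L^2$. Compare \eqref{c2} for $Q_j$ and for $Q$. The first term was treated above. The second and third terms do not increase, by data processing. For the fourth, $\liminf I(Y_j;Z)\ge I_Q(Y;Z)$. The fifth converges because $\log p(z|x)$ is quadratic. Hence $\limsup c(Q_j)\le c(Q)$, and taking the infimum over $Q$ finishes the proof.
\end{proof}

\begin{Lemma}\label{gauss}
Let $H_1$ be injective, and fix $\omega>0$. For each $\lambda>0$, there is a unique $B_\lambda\succeq0$ with $\Phi(U_{B_\lambda})=v(\lambda)$. The map $\lambda\mapsto r(B_\lambda)$ is continuous and tends to $0$ as $\lambda\to\infty$.
\end{Lemma}

\begin{proof}
Take any two maximizers $U_1,U_2$, and attach them to two independent copies of the source. Put $F=(U_1,U_2)$. The pairs $(U_1,X_1)$ and $(U_2,X_2)$ are independent under every law that is feasible for $F$. For such a law, the mutual information in \eqref{c1} is at least the sum of those of the two letters, the entropy is at most the sum, and the last term is additive. The marginal law of each letter is feasible. Hence
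\begin{align}
C_2(F)\ge C(U_1)+C(U_2). \label{super}
\end{align}

Put $X_\pm=(X_1\pm X_2)/\sqrt2$, and define $Y_\pm$ and $Z_\pm$ likewise. These are again two independent copies of the source, and $C_2(F)$, $I(F;X^2|Y^2)$, and $I(F;Y^2)$ are unchanged by the rotation. The auxiliary RVs of Lemma~\ref{tensor} for the rotated letters are $U_+=(F,X_-)$ and $U_-=(F,Y_+)$. They satisfy
\begin{align*}
I(U_+;Y_+)+I(U_-;Y_-)=I(F;Y^2)+I(X_-;Y_+|F).
\end{align*}
Together with \eqref{super} and Lemma~\ref{tensor}, this gives
\begin{align*}
2v(\lambda)&\le C_2(F)-\lambda I(F;X^2|Y^2)+\omega I(F;Y^2)\\
&\le\Phi(U_+)+\Phi(U_-)-\omega I(X_-;Y_+|F)\ \le\ 2v(\lambda)-\omega I(X_-;Y_+|F).
\end{align*}
So $X_-$ and $Y_+$ are conditionally independent given $F$. The characteristic function of the noise has no zeros, and $H_1$ is injective. Thus $X_-$ and $X_+$ are conditionally independent given $F$ as well.

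Bernstein's theorem \cite{feller} states that two independent real RVs whose sum and difference are independent are Gaussian with equal variances. Apply it to every linear functional of $X_1$ and $X_2$, given $F$. For almost every $(u_1,u_2)$, the two posteriors are Gaussian with the same covariance. As $U_1$ and $U_2$ are independent, this covariance is a constant matrix $\Sigma$, common to all maximizers. It is nonsingular because $I(U_1;X_1)<\infty$. Now $X_1$ is the sum of its posterior mean and an independent $\mathcal N(0,\Sigma)$ vector, so the posterior mean is $\mathcal N(0,I-\Sigma)$. Every maximizer therefore has the same $\Pi$ as $U_{B_\lambda}$, where $B_\lambda=\Sigma^{-1}-I$.

From $v(\lambda)\ge0$ we get $r(B_\lambda)\le(1+\omega)I(X;Y)/\lambda$, which gives the limit. Let $\lambda_j\to\lambda>0$. By the same bound, the matrices $B_{\lambda_j}$ are bounded. The function $v$ is finite and convex, hence continuous, so $U_{B_{\lambda_j}}$ is a maximizing sequence for $\lambda$. By Lemma~\ref{usc} and uniqueness, every limit point of $B_{\lambda_j}$ equals $B_\lambda$.
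\end{proof}

We now finish the converse. Let $a$ be as in Lemma~\ref{code}. It suffices to find $B$ with
\begin{align}
r(B)\le a,\qquad f(B)\ge E. \label{goal}
\end{align}
Suppose first that $H_1$ is injective, and let $R>a$. By \eqref{single} and Lemmas~\ref{eval} and~\ref{gauss},
\begin{align*}
E\le v(\lambda)+\lambda R\le f(B_\lambda)+\lambda\big(R-r(B_\lambda)\big)+\omega I(X;Y)
\end{align*}
for all $\lambda>0$. By Lemma~\ref{gauss}, either $r(B_\lambda)=R$ for some $\lambda$, or $r(B_\lambda)<R$ for all $\lambda$. Use that $\lambda$ in the first case, and let $\lambda\to0$ in the second. In both cases,
\begin{align*}
E\le\max\{f(B):r(B)\le R\}+\omega I(X;Y).
\end{align*}
Let $\omega\to0$ and $R\to a$. The sublevel sets of $r$ are compact, so \eqref{goal} follows.

For general $H_1$, append the rows of $\sqrt\eta\,I_\ell$ to $H_1$, where $0<\eta\le1$. A decoder that ignores the new outputs has the same error probability and the same $\PFA$. The new outputs do not increase $I(F;X^n|Y^n)=I(F;X^n)-I(F;Y^n)$. So \eqref{goal} has a solution when $H_1^{\mathsf T}H_1$ is replaced by $H_1^{\mathsf T}H_1+\eta I$. These solutions are bounded uniformly in $\eta$. By continuity of $f$ and $r$, any limit point as $\eta\to0$ solves \eqref{goal}. \qed

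\subsection{Achievability}

We bound the probability $P_g$ that the best estimator of $S$ from $(J,Z^n)$ is correct. This suffices, since $\PFA\le P_g$. Densities under $P$ and $Q$ are written $p$ and $q$, and are extended to sequences as products.

\begin{Lemma}\label{direct}
Let $U=(U^{(1)},\dots,U^{(\ell)})$ be an auxiliary RV, and let $Q_{UXZ}$ have a positive density and satisfy $Q_{UX}=P_{UX}$. Assume that all alphabets are finite, or that $P$ and $Q$ are Gaussian. Put
\begin{align*}
L_k=\frac{q(u^{(k)}|u^{(<k)},z)}{p(u^{(k)}|u^{(<k)})}.
\end{align*}
Suppose that, for some $0\le\beta_1\le\dots\le\beta_\ell\le1$, the function
\begin{align}
\varphi=\log\frac{p(z|x)}{q(z|u,x)}+\sum_k\beta_k\log L_k \label{tilt}
\end{align}
does not depend on $z$. Define
\begin{align}
E_0=D(Q_{Z|UX}\|P_{Z|X}|P_{UX})+\sum_k\beta_k\big[I(U^{(k)};Y|U^{(<k)})-I_Q(U^{(k)};Z|U^{(<k)})\big]. \label{E0}
\end{align}
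Then $\mathcal A_G(E_0,I(U;X|Y))\subseteq\mathcal R_G$ and $\mathcal A_C(E_0,I(U;X|Y))\subseteq\mathcal R_C$, even with $P_g$ in place of $\PFA$.
\end{Lemma}

\begin{proof}
Let $\bar\varphi=\EE\varphi(U,X)$ and $I_k=I(U^{(k)};Y|U^{(<k)})$. Averaging \eqref{tilt} under $Q$ shows that $E_0=\sum_k\beta_kI_k-\bar\varphi$. Fix $0\le E\le E_0$ and $\gamma>0$, and set
\begin{align*}
M_k=\lceil e^{n(I_k-\gamma)}\rceil,\qquad M_k'=\lceil e^{n(I(U^{(k)};X|U^{(<k)},Y)+2\gamma)}\rceil,\qquad M=\prod_kM_kM_k',\qquad M_S=\lceil e^{nE}\rceil.
\end{align*}

\noindent\emph{Generation of Codebook}: Build a tree of depth $\ell$. Each node at depth $k-1$ has children indexed by $(j_k,w_k)\in[1:M_k']\times[1:M_k]$. Independently for each child, draw a codeword of length $n$ from $p(u^{(k)}|u^{(<k)})$, given the codewords of its ancestors. Each of the $M$ paths $(j,w)$ thus carries a sequence $u^n(j,w)$. Put
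\begin{align*}
\bar p(x^n)=\frac1M\sum_{j,w}p(x^n|u^n(j,w)).
\end{align*}
Also draw a uniformly random function $\chi$ from the values of $w$ to the integers modulo $M_S$.

\smallskip
\noindent\emph{Encoding}: Given $x^n$, select the path $(j,w)$ with probability
\begin{align*}
\frac{p(x^n|u^n(j,w))}{M\max\{p(x^n),\bar p(x^n)\}},
\end{align*}
and declare a failure with the remaining probability. Declare a failure also if $\sum_i\varphi(u_i(j,w),x_i)>n(\bar\varphi+\gamma)$. If there is no failure, output $J=j$ and $S=\chi(w)$. Otherwise, output $J=0$ and an independent uniform key.

\smallskip
\noindent\emph{Decoding}: Given $j$ and $y^n$, decode $w_1,\dots,w_\ell$ successively and apply $\chi$.

\smallskip
\noindent\emph{Analysis of Error Probability}: Call $M^{-1}p(x^n|u^n(j,w))$ the ideal law of $(j,w,x^n)$. On the event of no failure, the true density is at most the ideal one. The failure probability is at most $\int(\bar p-p)^+$ plus the ideal probability that the test on $\varphi$ fails. The mean of the latter vanishes by the law of large numbers.

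For the former we use the soft covering lemma \cite[Sec.~VII]{cuff}. It states that if $V^n$ is i.i.d.\ and at least $e^{nR}$ codewords $W^n$ are drawn independently from $p(w^n|V^n)$, with $R>I(W;X|V)$, then the average of the densities $p(x^n|V^n,W^n)$ approaches $p(x^n|V^n)$ in expected variational distance. We have $M_kM_k'\ge e^{n(I(U^{(k)};X|U^{(<k)})+\gamma)}$. Applying the lemma for $k=\ell,\dots,1$, with the triangle inequality, gives $\EE\int|\bar p-p|\to0$.

Under the ideal law, $w$ is a uniform message sent with a superposition code over the channel $P_{Y|U}$. In each layer, either $M_k=1$ or the rate is below $I_k$. So the mean error probability of successive decoding vanishes, and with it the mean of $\Pr\{\widehat S\ne S\}$.

\smallskip
\noindent\emph{Analysis of False Acceptance}: Let $\pi(j,w,z^n)$ be the density of the path and $Z^n$ on the event of no failure. Put $\theta_k=1-\beta_k$, and let $L_k$ now denote the product over the $n$ letters. When the test on $\varphi$ is passed, \eqref{tilt} gives
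\begin{align*}
p(z^n|x^n)\le e^{n(\bar\varphi+\gamma)}q(z^n|u^n,x^n)\prod_kL_k^{-\beta_k}.
\end{align*}
Integrate against the ideal law, and use $q(z^n|u^n)=q(z^n)\prod_kL_k$. This yields
\begin{align}
\pi(j,w,z^n)\le M^{-1}e^{n(\bar\varphi+\gamma)}q(z^n)\prod_kL_k^{\theta_k}. \label{pi}
\end{align}

We claim that, for fixed $j$ and $z^n$,
\begin{align}
\EE\max_w\prod_kL_k^{\theta_k}\le\prod_kM_k^{\theta_k}. \label{nested}
\end{align}
Layers with $\theta_k=0$ come last and can be dropped. For a node at depth $k-1$, let $\Xi_k$ be the maximum of $\prod_{l\ge k}L_l^{\theta_l}$ over the paths below it that agree with $j$. We show by backward induction that $\|\Xi_k\|_{1/\theta_k}\le\prod_{l\ge k}M_l^{\theta_l}$, where the norm is taken conditionally on the codewords up to that node. Below the last layer, put $\Xi=1$. We have
\begin{align*}
\Xi_k^{1/\theta_k}\le\sum_{w_k}L_k\,\Xi_{k+1}^{1/\theta_k}.
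\end{align*}
Each $L_k$ has conditional mean one. Also $\|\Xi_{k+1}\|_{1/\theta_k}\le\|\Xi_{k+1}\|_{1/\theta_{k+1}}$, because $\theta_k\ge\theta_{k+1}$. These two facts give the induction step, and \eqref{nested} follows since $\theta_1\le1$. From \eqref{pi} and \eqref{nested},
\begin{align}
\EE\sum_j\int\max_w\pi(j,w,z^n)\,dz^n\le e^{n(\bar\varphi+\gamma)}\prod_kM_k^{-\beta_k}\le e^{-n(E_0-(\ell+1)\gamma)}. \label{guessw}
\end{align}

Next we average over $\chi$. Take nonnegative weights $\pi_w$ with maximum $\pi^*>0$, and put $b_s=\sum_{w:\chi(w)=s}\pi_w$. Since $e^x-1\le(e-1)x$ on $[0,1]$, Jensen's inequality gives
\begin{align*}
\exp\Big(\frac{\EE\max_sb_s}{\pi^*}\Big)\le\sum_s\EE e^{b_s/\pi^*}\le M_S\exp\Big(\frac{(e-1)\sum_w\pi_w}{M_S\,\pi^*}\Big).
\end{align*}
That is, $\EE\max_sb_s\le\pi^*\log M_S+(e-1)\sum_w\pi_w/M_S$. A failure contributes at most $1/M_S$ to $P_g$. With \eqref{guessw}, we obtain
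\begin{align*}
\EE P_g\le e/M_S+e^{-n(E_0-(\ell+1)\gamma)}\log M_S.
\end{align*}
By Markov's inequality, some codebook has both $P_g$ and the error probability at most three times their means.

\smallskip
\noindent\emph{Analysis of Storage and Privacy Leakage}: We have $\log M_J\le n(I(U;X|Y)+2\ell\gamma)+O(1)$ and $I(X^n;J,Z^n)\le nI(X;Z)+\log M_J$. Letting $\gamma\to0$ proves the claim for GS model.

For CS model, store in addition the sum of the chosen key and the generated key modulo $M_S$. This adds $E$ to the storage rate. The sum is independent of the sources, of $J$, and of the generated key, taken together. So $P_g$ and the privacy leakage are unchanged.
\end{proof}

It remains to show that Lemma~\ref{direct} applies to $U_B$, in suitable coordinates, with $E_0=f(B)$. Let $\xi^*$ attain \eqref{fB}. Choose coordinates for $U=U_B$ in which $K_Y=I$ and $K_{\xi^*}=K=\diag(\nu_k)$.

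Split the coordinates into three blocks, according to whether $\nu_k<1$, $\nu_k=1$, or $\nu_k>1$. Let $\mathcal L$ be the set of block diagonal matrices $\Lambda=\diag(0,\Lambda_0,I)$ with $0\preceq\Lambda_0\preceq I$. Consider the sum of $\log^+$ of the eigenvalues of a symmetric matrix. By first-order perturbation of eigenvalues, its one-sided derivative at $K$ in a direction $\dot K$ is $\sum_{\nu_k>1}\dot K_{kk}/\nu_k$ plus the sum of the positive eigenvalues of the middle block of $\dot K$. This equals $\max_{\Lambda\in\mathcal L}\tr(\Lambda K^{-1}\dot K)$.

Let dots denote derivatives at $\xi^*$ in a direction $\dot\xi$. Minimality gives, for every direction,
\begin{align*}
\max_{\Lambda\in\mathcal L}\Big\{\dot D+\tfrac12\tr(\Lambda K^{-1}\dot K)\Big\}\ge0.
\end{align*}
The expressions in braces form a compact convex set of linear functionals of $\dot\xi$. By the separation theorem, this set contains the zero functional. Fix a corresponding $\Lambda$. Rotate the middle block of coordinates so that $\Lambda=\diag(\beta_k)$ with $0\le\beta_1\le\dots\le\beta_\ell\le1$. This leaves $K_Y$ and $K$ unchanged, and
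\begin{align}
\beta_k\log\nu_k=\log^+\nu_k\quad\text{for all }k. \label{slack}
\end{align}
We take these coordinates as the layers $U^{(k)}$, and the law of $(U,X,Z_{\xi^*})$ as $Q$.

Because $K$ is diagonal, the derivative of $\log\Var(U^{(k)}|U^{(<k)},Z_\xi)$ at $\xi^*$ is $\dot K_{kk}/\nu_k$. Therefore $\xi^*$ is a stationary point of
\begin{align*}
D(\xi)-\sum_k\beta_kI(U^{(k)};Z_\xi|U^{(<k)})=-\EE\,\varphi_\xi(U,X,Z_\xi),
\end{align*}
where $\varphi_\xi$ is the function \eqref{tilt} for the law of $(U,X,Z_\xi)$. The derivative of $\varphi_\xi$ with respect to $\xi$ is a combination of score functions of conditional densities, and so has mean zero. Hence $\xi^*$ is also a stationary point of $\xi\mapsto\EE\,\varphi_{\xi^*}(U,X,Z_\xi)$.

Now $\varphi_{\xi^*}$ is a constant plus a quadratic form in $(u,x,z)$. Its mean is thus an affine function of $\Cov(Z_\xi)$ and $\Cov(Z_\xi,(U,X))$, and $\xi$ parametrizes an open set of these two matrices diffeomorphically. So all coefficients of $\varphi_{\xi^*}$ that involve $z$ vanish, which is the hypothesis of Lemma~\ref{direct}.

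Finally, the $k$th bracket in \eqref{E0} equals $h_Q(U^{(k)}|U^{(<k)},Z)-h(U^{(k)}|U^{(<k)},Y)=\frac12\log\nu_k$. By \eqref{slack}, $E_0=f(B)$. \qed

\section{Proof of Corollary \ref{cor1}}

Put $\alpha=1/(1+B)$, so that $r(B)=r_\alpha$. Call $\xi=(0,0,1)$ the typical point. If $\rho_1^2\le\rho_2^2$ or $\alpha=1$, the objective in \eqref{fB} vanishes there, so $f(B)=0$. Since $R_L\ge I(X;Z)$ always holds, the last claim of the corollary follows from Theorem~\ref{th1}. For $\alpha=1$ we also have $f_\alpha=0$.

Let $\rho_1^2>\rho_2^2$ and $\alpha<1$. We must show that $f(B)=f_\alpha$. If $\rho_2=0$, the inequality $D(\xi)\ge I(U_B;Z_\xi)$ shows that the typical point is optimal, and $f(B)=\frac12\log(1+\kappa)=f_\alpha$. So assume that $s>0$.

Write $X=\sqrt{1-\alpha}\,\bar U+\sqrt\alpha\,\Theta$, where $\bar U$ is $U_B$ scaled to unit variance and $\Theta$ is an independent standard Gaussian RV. We may take $H_2=\sqrt s$. Reparametrize $Z_\xi=a\bar U+b\Theta+\sqrt\Gamma N$, and put $a_0=\sqrt{s(1-\alpha)}$, $b_0=\sqrt{s\alpha}$, and $w=b^2+\Gamma$. Then
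\begin{align*}
2D(\xi)=(a-a_0)^2+(b-b_0)^2+\Gamma-1-\log\Gamma,\qquad \nu=\frac{1+\kappa}{1+a^2/w}.
\end{align*}

We first show that no minimizer lies in the open set $a^2<\kappa w$, where $\nu>1$. Setting the derivatives of $2D+\log\nu$ with respect to $\Gamma$, $b$, and $a$ to zero gives
\begin{align*}
1-\frac1{a^2+w}=\frac1\Gamma-\frac1w,\qquad b=b_0\Gamma,\qquad a\Big(1-\frac1{a^2+w}\Big)=a_0.
\end{align*}
Hence $a=a_0w/(b_0b)$, and
\begin{align*}
\frac{a^2}{w}=\frac{a_0^2\,w}{b_0^2\,b^2}>\frac{1-\alpha}{\alpha}>\kappa,
\end{align*}
a contradiction. Thus $f(B)=\min\{D(\xi):a^2\ge\kappa w\}$. The typical point lies in the open set, and its value is the right-hand side of \eqref{gap}. So $f(B)$ is strictly smaller than that value.

Let $g(t)$ be the function under the supremum in \eqref{falpha}. Minimizing over $a$, $b$, and $\Gamma$ separately shows that
\begin{align}
g(t)=\min_\xi\Big\{D(\xi)+\frac t2(\kappa w-a^2)\Big\},\qquad 0\le t<1. \label{dual}
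\end{align}
So $f(B)\ge f_\alpha$. We have $g(0)=0$, $2g'(0)=\kappa(1+s\alpha)-s(1-\alpha)>0$, and $g(t)\to-\infty$ as $t\to1$. Therefore $f_\alpha>0$, and $g$ has an interior maximizer $t^*$. The equation $g'(t^*)=0$ says that the minimizer in \eqref{dual} satisfies $a^2=\kappa w$. It then has $D(\xi)=g(t^*)$, so $f(B)\le f_\alpha$. The eavesdropper is degraded, and Theorem~\ref{th1} completes the proof. \qed

\section{Proof of Theorem \ref{th2}}

The objective in \eqref{fb} is concave in $t$. With $\tau=\tanh t$, its derivative is $m\rho_1-\psi(\tau)$, where
\begin{align*}
\psi(\tau)=\tau+\frac{\rho_2(1-\tau^2)(m-\rho_2\tau)}{1-\rho_2^2\tau^2}.
\end{align*}
Let $m\rho_1<1$, and put $t_1=\tanh^{-1}(m\rho_1)$. Since $\psi(0)\le m\rho_1\le\psi(m\rho_1)$, the derivative vanishes at some $t\in[0,t_1]$. For this $t$, define the channel $q_m(z|x)\propto p(z|x)e^{tz}$. If its input has mean $m$, then its output has mean $\psi(\tau)=m\rho_1$, and its conditional divergence from $p(z|x)$ is $f_b(m)$. If $m\rho_1=1$, the noiseless channel has the same two properties. The function $f_b$ is a finite supremum of affine functions on $[0,1]$, so it is continuous.

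\smallskip
\noindent\emph{Converse Part}: Let $U$ be an auxiliary RV, and put $m_u=|\EE[X|U=u]|$. Then
\begin{align*}
I(U;X|Y)=H(Y|U)-H(X|U)=\EE\,r_b(m_U).
\end{align*}
Given $U=u$, draw $Z$ from $X$ through $q_{m_u}$, with all signs reversed if $\EE[X|U=u]<0$, and set $Y=Z$. This law is feasible. Taking the identity channel as $T$ gives $C(U)\le\EE f_b(m_U)$. By Lemma~\ref{code}, the compact convex hull of the curve $m\mapsto(f_b(m),r_b(m))$ contains a point $(\bar f,a)$ with $\bar f\ge E$. The eavesdropper is degraded, so the tuple lies in $\mathcal A_G(\bar f,a)$ or $\mathcal A_C(\bar f,a)$, respectively. These sets are contained in the stated convex hulls.

\smallskip
\noindent\emph{Achievability}: For $0<m<1$, let $U$ be the output of a binary symmetric channel with input $X$ and $\EE[UX]=m$. Let $q(z|u,x)\propto p(z|x)e^{tuz}$, with $t$ as above. Then $Q_{UZ}=P_{UY}$, so $L_1=1+m\rho_1uz$, which is proportional to $e^{t_1uz}$. Lemma~\ref{direct} applies with one layer and $\beta_1=t/t_1\in[0,1]$, and gives $E_0=f_b(m)$. The values $m=0$ and $m=1$ follow by continuity. Since $P_g$ is multiplicative over independent blocks, time sharing gives the convex hulls. \qed

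\section{Proof of Theorem \ref{th3}}

We first compare the two channels. For input laws $\mu$ and $\mu'$, positivity of $P_{Y|X}$ and the $\chi^2$ bound show that the divergence between the two laws of $Y$ is at most a constant times $\|\mu-\mu'\|^2$. Pinsker's inequality and the rank condition show that the divergence between the two laws of $Z$ is at least a positive constant times $\|\mu-\mu'\|^2$. So there is $c_0\in(0,1]$ such that
\begin{align}
I(U;Z|V)\ge c_0I(U;Y|V)\quad\text{whenever }V-U-X-(Y,Z). \label{rev}
\end{align}

For small $\eta>0$, the formula $P_{Z'|X}=(P_{Z|X}-\eta P_Z)/(1-\eta)$ defines a channel, and $D_\eta=D(P_{Z'|X}\|P_{Z|X}|P_X)=O(\eta^2)$. Convexity of mutual information in the channel gives $I(U;Z|V)\le(1-\eta)I(U;Z'|V)$. With \eqref{rev}, this yields
\begin{align}
I(U;Y|V)-I(U;Z'|V)\le(1-c_0\eta)\big[I(U;Y|V)-I(U;Z|V)\big]. \label{shrink}
\end{align}

Take a sequence of codes achieving $(E,R_J,R_L)$, and put $F=(J,S)$. Let $Q$ be the law under which the side information is drawn through $P_{Z'|X}$ and $Y^n$ is drawn afresh from $P_{Y^n|F}$. Let the attack be the conditional law, under $Q$, of $Y^n$ given $J$ and the side information. The divergence between $Q$ and the true law under this attack is at most $nD_\eta+H(S|J,Z'^n)$. Arguing as in \eqref{dp} and using Fano's inequality, we get
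\begin{align*}
nE\le nD_\eta+H(S|J,Z'^n)+o(n)\le nD_\eta+I(S;Y^n|J)-I(S;Z'^n|J)+o(n).
\end{align*}

We evaluate the last difference for the memoryless source $(X,Y,Z')$. Let $i$ be uniform on $[1:n]$, and put $V=(i,J,Y^{i-1},Z'^n_{i+1})$ and $U=(V,S)$. By the Csisz\'ar sum identity \cite{ek}, the difference equals $n[I(U;Y|V)-I(U;Z'|V)]$. By data processing and Lemma~\ref{tensor},
\begin{align*}
I(U;X|Y)\le\frac1nI(F;X^n|Y^n)\le R_J+o(1).
\end{align*}
Hence \eqref{shrink} gives $E\le(1-c_0\eta)C_S(R_J)+O(\eta^2)$, which is less than $C_S(R_J)$ for small $\eta$. \qed

\end{document}
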